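# The Worst Search Region in Multicategory Pattern Recognition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern is identified from $K$ measurements with normal errors by searching outward through the dilates of a symmetric convex body. In the limit of small errors, the fraction of the population searched is proportional to the volume of the body times the $K$th Gaussian moment of its norm. It is shown that, when $K$ exceeds an absolute constant, every such body other than a parallelepiped has a linear image for which this product is strictly smaller than for the cube. The cube itself cannot be improved by a linear map, so up to linear maps it is the unique worst search region in high dimensions.

## 1. *Introduction*

Bledsoe [1] rates a recognition system by the average fraction $F_K$ of the population that lies at least as close to the measured point as the true pattern does. For normal distributions and small errors he finds $F_K\simeq D\,(\sigma_E/\sigma)^K$, where the "dimensional effect" $D$ grows by about $2^{1/2}$ with each measurement. That result is for a search through spheres. He observes that a decision tree leads to cubes instead, and reports that the dimensional effect is then at least as large [1, Sec. 4].

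The purpose of this paper is to determine how large the dimensional effect can be. Any region can be made arbitrarily bad by stretching it, so we let the designer apply the best linear map first. We prove that in all sufficiently high dimensions the worst region is exactly the one that Bledsoe singled out, the cube. This is a reverse isoperimetric inequality of the kind proved by Ball [2], and it contains his bound on the volume ratio of symmetric bodies. Section 2 treats spheres and cubes and states the principal result, which is proved in Section 3.

## 2. *Spherical and Cubical Cases*

A *body* is a convex body $B\subset\mathbb R^K$ with $B=-B$. Its volume is $|B|$, its norm is $\|\cdot\|_B$, and its polar is $B^\circ$. Let $Q=[-1,1]^K$; a *parallelepiped* is an invertible linear image of $Q$. The vector $G=(G_1,\dots,G_K)$ is standard normal with law $\gamma$, and
$$m_K=E|G_1|^K\sim 2^{1/2}(K/e)^{K/2},\qquad E|G|^K=2^{K-1}m_K .$$
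Logarithms are natural.

*Definition 1.* Let $X,X'$ be independent with density $f$, and let $x=X+\sigma_EG$ be the measurement of $X$, with $G$ independent of both. Put
$$F_K(B)=\Pr\big(\|X'-x\|_B\le\|X-x\|_B\big),\qquad J(B)=|B|\,E\|G\|_B^K .$$
For the sphere, $F_K(B)$ is the quantity of [1, Def. 3]. Note that $J$ is unchanged by dilation.

THEOREM 1. *If $\int f^2<\infty$, then $\sigma_E^{-K}F_K(B)\to J(B)\int f^2$ as $\sigma_E\to0$.*

PROOF. The density of $X'-X$ is bounded and continuous, with value $\int f^2$ at $0$. Given $G$, the event in Definition 1 says that $X'-X$ lies in $\sigma_E(G+\|G\|_BB)$, a set of volume $\sigma_E^K\|G\|_B^K|B|$. Apply dominated convergence. Q.E.D.

For a normal population with covariance $\sigma^2I$, the dimensional effect of $B$ is therefore $D(B)=(4\pi)^{-K/2}J(B)$. In polar coordinates, $J(B)$ is a constant times $\int\|\theta\|_B^{-K}d\theta\cdot\int\|\theta\|_B^{K}d\theta$, so by the Schwarz inequality the sphere is best.

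LEMMA 1.

(1) $\;K(1-K2^{-K/2})\,2^Km_K\le J(Q)\le K2^Km_K$.

(2) $\;J(P)\ge J(Q)$ *for every parallelepiped $P$.*

PROOF. Weighting $|G_1|$ by $|G_1|^K$ gives a chi variable $\chi$ with $K+1$ degrees of freedom. Hence
$$E\|G\|_\infty^K=Km_K\Pr(\|G'\|_\infty\le\chi),$$
where $G'$ is standard normal in $\mathbb R^{K-1}$ and independent of $\chi$. The complementary probability is at most $KEe^{-\chi^2/2}\le K2^{-K/2}$. This proves (1).

For (2), write $P=\{y:|\langle a_i,y\rangle|\le1\text{ for all }i\}$, scaled so that $|\det(a_i)|=1$. Let $d_i$ be the distance from $a_i$ to the span of its predecessors, so that $\prod d_i=1$. Given the preceding ones, $\langle a_i,G\rangle$ is normal with standard deviation $d_i$, and it is likeliest to fall in $[-t,t]$ when its mean is zero. Thus $E\|G\|_P^K\ge E\max_i|d_iG_i|^K$. The right side is convex and symmetric in the numbers $\log d_i$, so it is least when all $d_i=1$. Q.E.D.

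TABLE I. THE DIMENSIONAL EFFECT FOR LARGE $K$

| Region | $D$ | Factor per added measurement |
|---|---|---|
| Sphere [1] | $\sim 2^{K/2}(2\pi K)^{-1/2}$ | $\sim 2^{1/2}$ |
| Cube | $\sim 2^{1/2}K\,(K/\pi e)^{K/2}$ | $\sim(K/\pi)^{1/2}$ |

*Question:* Is there a body which remains worse than the cube under every linear map?

THEOREM 2. *There is an absolute constant $K_0$ such that, for $K\ge K_0$ and every body $B\subset\mathbb R^K$,*
$$\inf_{T\in GL(K)}J(TB)\le J(Q),$$
*with equality if and only if $B$ is a parallelepiped.*

The closest known results concern John's position, in which the largest ellipsoid in $B$ is the unit ball. There $|B|\le|Q|$ by Ball's theorem [2], but $E\|G\|_B^K\ge E\|G\|_\infty^K$ by a theorem of Schechtman and Schmuckenschläger [3]. The two factors of $J$ thus pull in opposite directions. Ball's theorem gives $J(B)\le2^KE|G|^K$, which is too large by a factor of about $2^K/2K$.

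In fact Theorem 2 is false in John's position. For the product of a 4-dimensional unit ball with $[-1,1]^{K-4}$, the first four coordinates alone show that $J$ is at least of order $K^{3/2}2^Km_K$. A different position is needed.

The factor $E\|G\|_B^K$ is proportional to the volume of the "flower" of $B^\circ$ studied in [4]. We know of no earlier sharp upper bound for the product.

## 3. *General Case*

From now on $K$ is large. The letters $c,C$ denote positive absolute constants which may change from line to line, and all $o(\cdot)$ terms are uniform in $B$. We write $P_L$ for orthogonal projection on a subspace $L$, and $H$ for differential entropy. Besides the Brunn–Minkowski inequality and elementary properties of log-concave measures [5], we use four known results.

(A) *The Brascamp–Lieb inequality in entropy form* [2, 6]. Let $m$ be a measure on the unit sphere of a Euclidean space with $\int w\otimes w\,dm=I$. If $U$ is uniform on a convex body $S$ in that space, then $\log|S|\le\int H(\langle U,w\rangle)\,dm(w)$. (The case of finite support gives the general case by Carathéodory's theorem.)

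(B) *The small ball estimate* [7]. If a symmetric convex set $S$ contains the ball of radius $a$ and $\gamma(S)\le\frac12$, then $\gamma(sS)\le(2s)^{a^2/4}$ for $0<s\le\frac12$.

(C) *Gaussian isoperimetry* [5]. An $a$-Lipschitz function of $G$ with median $M$ is stochastically at most $M+a|G_1|$.

(D) If a convex body $S\subset\mathbb R^m$ has centroid $0$, then $|S\cap(-S)|\ge2^{-m}|S|$ [8], and every half-space containing $0$ contains at least $1/e$ of its volume [9].

The plan is to write $\log J(B)$, up to a constant, as an excess in the moment minus a deficit in the volume. We show that the excess is at most half the deficit, apart from an exponentially small term. This leaves only bodies very near a parallelepiped, which are treated directly.

### 3.1 *The Choice of Coordinates*

LEMMA 2. *Fix $a\ge2$. Let $N$ be a seminorm on a Euclidean space of dimension at most $K$, with $N(y)\le a|y|$ and $\gamma(N\le a)\ge a^{-K}$. Then the median of $N$ under $\gamma$ is $o(K^{1/2})$.*

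PROOF. Suppose the median $M$ exceeds $2a$. The set $\{N\le M\}$ has measure $\frac12$ and contains the ball of radius $M/a$. By (B), $a^{-K}\le(2a/M)^{M^2/4a^2}$. That is, $M^2\log(M/2a)\le4a^2K\log a$. Q.E.D.

*Definition 2.* Let $B$ be smooth, with norm $h$, and put $Z=Eh(G)^K$. Let $\xi$ have law $h^K\gamma/Z$, and let
$$v=\nabla h(\xi),\qquad u=v/|v| .$$
Then $v\in B^\circ$ and $\langle v,\xi\rangle=h(\xi)$. We call $B$ *balanced* if
$$K\,E[u\otimes u]=I. \tag{1}$$

Paouris and Valettas [10] balance the partial derivatives of a norm by a topological argument. The next lemma is in the same spirit.

LEMMA 3. *Every smooth body has a balanced linear image.*

PROOF. Let $\mathcal M$ be the convex set of positive semidefinite matrices of trace 1. Its relative boundary consists of its singular members. For $A\in\mathcal M$, let $S(A)\in\mathcal M$ be the matrix $E[u\otimes u]$ formed from the seminorm $h(Ay)$. The gradient $A\nabla h(Ay)$ is continuous and nonzero wherever $Ay\neq0$, so $S$ is continuous by dominated convergence.

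Since $\ker A\subset\ker S(A)$, the segment from a singular $A$ to $S(A)$ stays in the boundary. Hence $S$ has degree one at the interior point $I/K$. So $S(A)=I/K$ for some $A$, which must be invertible. Q.E.D.

*Assumption.* Until the end of Section 3.3, $B$ is smooth, strictly convex and balanced. It is scaled so that $\max_{|y|=1}h(y)=1$, whence $|v|\le1$. Finally, $J(B)\ge(1-e^{-K})J(Q)$.

*Definition 3.* The *deficit* and the *excess* are
$$\Delta=K\,E\log\frac2{|v|}-\log|B|,\qquad \Lambda=\log\frac{Z}{Km_K|v|^K}.$$

By the Assumption and Lemma 1,
$$E\Lambda-\Delta=\log\frac{J(B)}{K2^Km_K}\ge-e^{-cK}. \tag{2}$$

LEMMA 4. *We have $|B|\ge c^K$, and $|y|\le CK^{1/2}$ on $B$. For each fixed $\zeta\in(0,\frac14]$ and all large $K$,*
$$\Pr(|v|<1-\zeta)\le(1-\zeta/2)^K,\qquad E[\Lambda+1;\mathcal E]\le2\zeta K\Pr(\mathcal E)+e^{-c(\zeta)K}$$
*for every event $\mathcal E$.*

PROOF. The scaling gives $m_K\le Z\le E|G|^K\le2^Km_K$, so $|B|=J(B)/Z\ge c^K$. Since $h(\xi)\le|v||\xi|$,
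$$E|v|^{-K}\le E|G|^K/Z\le2^K .$$
For $y\in B$, (1) now gives $|y|^2=KE\langle y,u\rangle^2\le KE|v|^{-2}\le4K$.

It follows that $\gamma(B)\ge c^K$. By Lemma 2 the median $M$ of $h(G)$ is $o(K^{1/2})$. By (C), $Z^{1/K}\le M+m_K^{1/K}$, so $\log(Z/m_K)=o(K)$.

Let $h_\zeta(y)=\sup\{\langle w,y\rangle:w\in B^\circ,\ |w|\le1-\zeta\}$. This function is $(1-\zeta)$-Lipschitz and at most $h$, and it equals $h$ at $\xi$ when $|v|<1-\zeta$. By (C),
$$\Pr(|v|<1-\zeta)\le Eh_\zeta(G)^K/Z\le\big(Mm_K^{-1/K}+1-\zeta\big)^K\le(1-\zeta/2)^K .$$
When $|v|\ge1-\zeta$ we have $\Lambda+1\le2\zeta K$. On the remaining event use the Schwarz inequality, noting that $Ee^\Lambda\le2^K$ and hence $E\Lambda_+^2\le CK^2$. Q.E.D.

### 3.2 *The Deficit*

*Definition 4.* Let $U$ be uniform on $B$. For fixed $v$, the density $p_v$ of $\langle U,v\rangle$ is even, continuous and log-concave on $[-1,1]$, and it vanishes at $\pm1$. Define $\delta(v)>0$ by
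$$1-\delta(v)=\max\{s:p_v(s)\ge\tfrac14\}.$$
Given $0<\tau<\frac17$, let $L$ be the span of the eigenvectors of the covariance matrix of $U$ whose eigenvalues are below $\tau^2$. Let $k=\dim L$.

LEMMA 5. $\;K\,E\delta(v)\le7\Delta$ *and* $k\log(1/7\tau)\le\Delta$.

PROOF. We have
$$\log2-H(\langle U,v\rangle)=\int_{-1}^1\big(p_v\log2p_v-p_v+\tfrac12\big)\,ds\ge\delta(v)/7,$$
because the integrand is nonnegative, and is at least $(1-\log2)/4$ where $p_v\le\frac14$. Also $H(\langle U,u\rangle)=H(\langle U,v\rangle)-\log|v|$. The first claim follows from (A) and (1).

For the second, put $w=P_{L^\perp}u$. Then $KE[w\otimes w]$ is the identity on $L^\perp$, and $KE(1-|w|^2)=k$. Apply (A) to $B\cap L^\perp$, whose width in the direction $w$ is at most $2/(|v||w|)$. Since $-|w|^2\log|w|\le(1-|w|^2)/2$,
$$\log|B\cap L^\perp|\le KE\Big[|w|^2\log\frac2{|v||w|}\Big]\le\log|B|+\Delta+\frac k2 .$$
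The density of $P_LU$ is at most $|B\cap L^\perp|/|B|$, and its entropy is at most $\frac k2\log(2\pi e\tau^2)$. Hence $-\Delta-\frac k2\le\frac k2\log(2\pi e\tau^2)$. The claim follows because $(2\pi)^{1/2}e<7$. Q.E.D.

*Definition 5.* Adjoin to $\xi$ a vector $v'$, with direction $u'$, as follows. The pair $(\xi,v')$ has density $K\langle u,u'\rangle^2$ with respect to the product of the law of $\xi$ and the law of $v$. By (1) this is a probability density, and it preserves both marginal laws. For $w\in B^\circ$ put
$$d(w,v')=\min_\pm\big(E_U\langle U,w\pm v'\rangle^2\big)^{1/2},\qquad \epsilon(w,v')=d(w,v')+\delta(v').$$
If $z=w\pm v'$ attains the minimum, then
$$|P_{L^\perp}z|\le\epsilon(w,v')/\tau. \tag{3}$$
We abbreviate $\epsilon(v,v')$ to $\epsilon$.

LEMMA 6. $\;K\,E\epsilon\le C_0\Delta+e^{-cK}$, *where $C_0$ is an absolute constant.*

The proof begins with the transport argument of Barthe [11], in the form given in [12] for general measures. Stability estimates have been extracted from that argument in [13, 14], with constants depending on the dimension. Here the constant must not depend on it.

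PROOF. *Step 1.* Let $\Phi$ and $\varphi$ be the normal distribution function and density. Put $\alpha(s)=\Phi^{-1}((1+s)/2)$, so that $\varphi(\alpha)\alpha'=\frac12$. For $y$ in the interior of $B$ define
$$t_v=|v|\,\alpha'(\langle y,v\rangle),\qquad \Theta(y)=KE[\alpha(\langle y,v\rangle)u].$$
The derivative $A=KE[t_v\,u\otimes u]$ of $\Theta$ is positive definite, so $\Theta$ is one-to-one. By (1) and the Schwarz inequality, $|\Theta(y)|^2\le KE\alpha(\langle y,v\rangle)^2$.

Put $\kappa(y)=\log\det A-KE\log t_v$. Since $\varphi(\alpha)t_v=|v|/2$,
$$(2\pi)^{-K/2}e^{-|\Theta|^2/2}\det A\ \ge\ e^{\kappa}\exp\big(KE\log(|v|/2)\big)=e^{\kappa-\Delta}/|B| .$$
The integral of the left side over $B$ is at most 1. Hence $E\kappa(U)\le\Delta$ by Jensen's inequality.

*Step 2.* Fix $y$. Let $\lambda_j$ be the eigenvalues of $A$, with orthonormal eigenvectors $e_j$. Since $KE\langle u,e_j\rangle^2=1$ and $KE[t_v\langle u,e_j\rangle^2]=\lambda_j$,
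$$\kappa(y)=KE\sum_j\langle u,e_j\rangle^2\Big(\frac{t_v}{\lambda_j}-1-\log\frac{t_v}{\lambda_j}\Big).$$
For $0\le\omega\le1$ we have $|e^{i\omega s}-1|^2\le C(e^s-1-s)$. So the complex vector $\rho_v=t_v^{i\omega}u-A^{i\omega}u$ satisfies $KE|\rho_v|^2\le C\kappa(y)$. With the inner product extended bilinearly,
$$(t_v^{i\omega}-t_{v'}^{i\omega})\langle u,u'\rangle=\langle\rho_v,u'\rangle-\langle u,\rho_{v'}\rangle .$$
Take the mean squared modulus with $v,v'$ independent, and use (1). In terms of the joint law of Definition 5, the result is
$$K\,E|t_v^{i\omega}-t_{v'}^{i\omega}|^2\le4K\,E|\rho_v|^2\le C\kappa(y).$$
Now $\int_0^1|e^{i\omega s}-1|^2d\omega\ge1$ when $|s|\ge2$. Let $q(v,v')$ be the probability, over $y=U$, that $|\log(t_v/t_{v'})|\ge2$. Averaging over $\omega$ and $y$, we obtain $K\,Eq\le C\Delta$.

*Step 3.* Fix $v,v'$ with $|v|\ge\frac12$, and let $s=2\delta(v)+8q(v,v')$. We claim that $d(v,v')\le Cs$. Since $d\le2$, we may suppose that $s$ is below a small absolute constant.

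Put $Y=\langle U,v\rangle$ and $Y'=\langle U,v'\rangle$. Then $\Pr(|Y|\ge1-s)\ge(s-\delta(v))/2\ge s/4$. So with probability at least $s/8$ we have both $|Y|\ge1-s$ and $t_v\le e^2t_{v'}$. The latter gives $\alpha'(Y')\ge\alpha'(Y)/15$. The function $\alpha'$ is even, increases on $[0,1)$, and satisfies $1/\alpha'(1-s)\sim s(2\log(1/s))^{1/2}$ as $s\to0$. Therefore $|Y'|\ge1-30s$ on this event.

After changing the sign of $v'$ if necessary, $(Y,Y')$ falls in the square $[1-30s,1]^2$ with probability at least $s/32$. The same holds for the opposite square, by symmetry. By log-concavity it holds for every translate along the diagonal between the two. At least $1/(30s)$ of these translates are nonoverlapping, so
$$\Pr(|Y-Y'|\le30s)\ge1/960 .$$
An even log-concave density on the line is bounded by the reciprocal of its standard deviation. This proves the claim.

The lemma follows from Steps 2 and 3 and Lemma 5, since $\Pr(|v|<\frac12)\le e^{-cK}$ by Lemma 4. Q.E.D.

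### 3.3 *The Excess*

Given $v'$, split the space orthogonally as
$$\mathbb R^K=\mathbb Ru'\oplus V_1\oplus V_2,\qquad V_2=(L+\mathbb Ru')^\perp .$$
Then $\dim V_1\le k$. On $V_2$ define the seminorm
$$N(y)=\sup_{w\in B^\circ}\frac{|\langle w,y\rangle|}{\epsilon(w,v')}.$$

LEMMA 7. *Fix $\tau$. If $|v'|\ge\frac12$ and $\delta(v')\le\frac12$, then $N(y)\le|y|/\tau$, and the median of $N$ under the standard Gaussian measure of $V_2$ is $o(K^{1/2})$.*

PROOF. For $y\in V_2$ we have $\langle w,y\rangle=\langle P_{L^\perp}z,y\rangle$, so the first claim is (3).

Let $s=1-\delta(v')$, and let $S$ be the section $\{y\in B:\langle y,v'\rangle=s\}$. Its $(K-1)$-dimensional volume is $p_{v'}(s)|v'||B|\ge|B|/8$. Let $a$ be its centroid. We show that for every $z$,
$$|\langle z,a\rangle|\le14\,\big(E\langle U,z\rangle^2\big)^{1/2}. \tag{4}$$

Suppose $\langle z,a\rangle=m>0$. By (D), $\langle z,\cdot\rangle\ge m$ on a part of $S$ of volume at least $|S|/e$. Also $\langle z,\cdot\rangle\ge0$ on at least half of the parallel central section, whose volume is at least $|S|$. By the Brunn–Minkowski inequality, each section at a level in $[s/2,s]$ has a part of volume at least $|S|/e$ on which $\langle z,\cdot\rangle\ge m/2$. Thus $\Pr(\langle U,z\rangle\ge m/2)\ge s/8e\ge1/16e$, and (4) follows.

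Put $S_0=(S-a)\cap(a-S)$. If $y\in S_0$, then $a\pm y\in B$. So for $w\in B^\circ$, using (4) with $z=w\pm v'$,
$$|\langle w,y\rangle|\le1-|\langle w,a\rangle|\le\delta(v')+14\,d(w,v')\le14\,\epsilon(w,v').$$
Hence $N\le14$ on $S_0\cap V_2$.

By (D) and Lemma 4, $S_0$ has volume at least $c^K$. It lies in $B$, and hence in the ball of radius $CK^{1/2}$. Its Gaussian measure in $V_1\oplus V_2$ is therefore at least $c^K$. Since $S_0$ is symmetric and convex, the Gaussian measure of $S_0\cap V_2$ in $V_2$ is no smaller. Apply Lemma 2. Q.E.D.

THEOREM 3. *Under the Assumption,* $E\Lambda\le\frac12\Delta+e^{-cK}$.

PROOF. Fix $\tau$ by $\log(1/7\tau)=400$, so that $97k\le\Delta/4$. Fix $\eta\in(0,\frac14)$ with $70\eta C_0\le\frac14$. Let $\mathcal A$ be the event
$$|v|\ge\tfrac12,\qquad|v'|\ge\tfrac12,\qquad\epsilon\le\eta\tau^2 .$$
Write $\xi=\xi_0u'+\xi_1+\xi_2$ with $\xi_j\in V_j$. Put
$$b=\max\big(|\xi_0|,\tfrac12K^{1/2}\big),\qquad W=\tfrac14|\xi_1|^2+\tfrac14\tau^2\big(N(\xi_2)-\eta K^{1/2}\big)_+^2,$$
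$$R=\frac{Z\,b^Ke^W}{2^{k/2}Km_K\,h(\xi)^K}.$$
Since $h(\xi)=|v|\langle u,\xi\rangle$,
$$\Lambda=\log R+K\log\frac{\langle u,\xi\rangle}{b}-W+\frac k2\log2 . \tag{5}$$

We first bound $R$. Given $v'$, the density of $\xi$ with respect to $\gamma$ is at most $Kh^K/Z$. Under $\gamma$ the components $\xi_0,\xi_1,\xi_2$ are independent, and
$$E_\gamma b^K\le m_K+(K/4)^{K/2}\le(1+e^{-cK})m_K,\qquad E_\gamma e^{|\xi_1|^2/4}\le2^{k/2}.$$
For any $v'$ that occurs in $\mathcal A$, Lemma 7 and (C) give
$$E_\gamma\exp\Big(\tfrac14\tau^2\big(N(\xi_2)-\eta K^{1/2}\big)_+^2\Big)\le E\exp\Big(\tfrac14\big(|G_1|-\tfrac12\tau\eta K^{1/2}\big)_+^2\Big)\le1+e^{-cK}.$$
Hence $E[R;\mathcal A]\le1+e^{-cK}$. Since $\log R\le R-1$,
$$E[\log R;\mathcal A]\le\Pr(\mathcal A^c)+e^{-cK}. \tag{6}$$

Next, on $\mathcal A$ we have $\langle u,\xi\rangle\le b+2|\langle v,\xi_1+\xi_2\rangle|$. So
$$K\log\frac{\langle u,\xi\rangle}b\le4K^{1/2}\big(|P_{V_1}v|\,|\xi_1|+\epsilon N(\xi_2)\big).$$
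Because $V_1\perp v'$, (3) gives $|P_{V_1}v|\le|P_Lu|+|P_Lu'|+\epsilon/\tau$. By the inequality of the means,
$$4K^{1/2}|P_{V_1}v|\,|\xi_1|\le48K\big(|P_Lu|^2+|P_Lu'|^2+\epsilon^2/\tau^2\big)+\tfrac14|\xi_1|^2,$$
$$4K^{1/2}\epsilon N(\xi_2)\le4\eta K\epsilon+16K\epsilon^2/\tau^2+\tfrac14\tau^2\big(N(\xi_2)-\eta K^{1/2}\big)_+^2 .$$
The last terms of these two lines add up to $W$, which cancels in (5). Also $\epsilon^2/\tau^2\le\eta\epsilon$ on $\mathcal A$, and $KE|P_Lu|^2=KE|P_Lu'|^2=k$. From (5) and (6),
$$E\Lambda\le68\eta K\,E\epsilon+97k+E[\Lambda+1;\mathcal A^c]+e^{-cK}.$$

Finally, $\Pr(\mathcal A^c)\le E\epsilon/(\eta\tau^2)+e^{-cK}$. Lemma 4 with $\zeta=\eta^2\tau^2$ bounds the third term by $2\eta KE\epsilon+e^{-cK}$. Thus $E\Lambda\le70\eta KE\epsilon+97k+e^{-cK}$. Lemma 6 and the choice of $\tau$ and $\eta$ complete the proof. Q.E.D.

THEOREM 4. *Under the Assumption, $B$ lies in a parallelepiped $P$ with $|P|\le(1+e^{-cK})|B|$.*

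PROOF. By (2) and Theorem 3, $\Delta\le e^{-cK}$. Lemmas 5 and 6 then give $k=0$ and $E\epsilon\le e^{-cK}$. By (3), $1-\langle u,u'\rangle^2\le2\epsilon/\tau$ whenever $|v|\ge\frac12$. So $E(1-\langle u,u'\rangle^2)\le e^{-cK}$.

Choose $v_1,\dots,v_K$, with directions $u_i$, with density $K^K\det(u_1,\dots,u_K)^2/K!$ relative to independent copies of $v$. Integrating out one vector at a time by (1), we find that each $v_i$ has the law of $v$, and that each pair has density $\frac K{K-1}(1-\langle u_i,u_j\rangle^2)$. Hence $s=\sum_{i\ne j}\langle u_i,u_j\rangle^2$ satisfies
$$Es=K\,E(1-\langle u,u'\rangle^2)\le e^{-cK}.$$

The parallelepiped $P=\{y:|\langle y,v_i\rangle|\le1\text{ for all }i\}$ contains $B$, and
$$\log|P|=\sum_i\log(2/|v_i|)-\log|\det(u_i)| .$$
If $s\le\frac14$, the eigenvalues $1+\lambda_j$ of the Gram matrix of the $u_i$ satisfy $\sum\lambda_j=0$ and $\sum\lambda_j^2=s$. Then $-\log|\det(u_i)|\le s$. Since each $\log(2/|v_i|)$ is positive, and $\log|B|\le CK$ by Lemma 4,
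$$E\big[\log(|P|/|B|);\,s\le\tfrac14\big]\le\Delta+\Pr(s>\tfrac14)\log|B|+Es\le e^{-cK}.$$
The event $s\le\frac14$ has probability at least $\frac12$, so some choice of the $v_i$ has the required property. Q.E.D.

### 3.4 *Bodies Near the Cube*

The Assumption is now dropped.

THEOREM 5. *Fix $c_0>0$, and let $K$ be large in terms of $c_0$. Suppose a body $B$ is not a parallelepiped, but lies in one of volume at most $(1+e^{-c_0K})|B|$. Then $J(TB)<J(Q)$ for some $T\in GL(K)$.*

PROOF. Apply a linear map so that $Q$ is a parallelepiped of least volume containing $B$. Let $h$ be the norm of $B$, and let $e_i$ now denote the coordinate vectors. Then $h(e_i)=1$. Otherwise some $w\in B^\circ$ would have $w_i>1$, and using $w$ in place of $e_i$ as a facet normal would reduce the volume. In particular, $\|y\|_\infty\le h(y)\le\|y\|_1$.

Identify $e_i^\perp$ with $\mathbb R^{K-1}$. Let $Q'=[-1,1]^{K-1}$ and $\phi_i(y)=h(e_i+y)$. Each $\phi_i$ is convex, with $\phi_i\ge1=\phi_i(0)$.

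Let $Y$ be uniform on $Q'$. Let $Y'$ be the vector $G'/\chi$ from Lemma 1, conditioned to lie in $Q'$. Its density is proportional to $(1+|y|^2)^{-K}$. Dividing space into the cones over the facets of $Q$ gives
$$\frac{|B|}{|Q|}=\frac1K\sum_iE\phi_i(Y)^{-K},\qquad \frac{Eh(G)^K}{E\|G\|_\infty^K}=\frac1K\sum_iE\phi_i(Y')^K .$$
Put $\beta_i=E[1-\phi_i(Y)^{-K}]$. The average $\beta$ of these numbers satisfies $0<\beta\le e^{-c_0K}$. It suffices to prove
$$E[\phi_i(Y')^K-1]\le\beta_i/2, \tag{7}$$
for then $J(B)/J(Q)\le(1-\beta)(1+\beta/2)<1$. Fix $i$, write $\phi=\phi_i$, and let $r=K^{1/3}$.

*Step 1.* We show that $\phi(y)\le1+2K^{-4}$ for $y\in Q'$ with $|y|\le2r$.

Put $y^*=(1-K^{-5})y$. The largest coordinate box in $Q'$ centered at $y^*$ has relative volume $\prod_j(1-|y_j^*|)$. At most $16r^2$ factors have $|y_j^*|\ge\frac12$, and each of these is at least $K^{-5}$. The product of the others is at least $e^{-2\|y\|_1}\ge e^{-4rK^{1/2}}$. So the relative volume is at least $e^{-o(K)}$.

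By convexity, $\phi\ge\phi(y^*)$ on at least half of the box. Therefore
$$1-\phi(y^*)^{-K}\le e^{o(K)}\beta_i\le e^{o(K)}Ke^{-c_0K}.$$
This gives $\phi(y^*)\le1+K^{-4}$, and $h(y-y^*)\le K^{-4}$.

*Step 2.* For each $y_0\in Q'$ with $|y_0|\le r$, choose an affine function $\ell\le\phi-1$ with equality at $y_0$. Given $y\in Q'$, apply Step 1 at the point $y_0+K^{-1/2}(y-y_0)$. Since $\ell(y_0)\ge0$, this gives $\ell(y)\le K^{-3}$.

Let $\psi$ be the supremum of $0$ and all these functions $\ell$. Then $\psi$ is convex, $\psi(0)=0$, and $0\le\psi\le\min(\phi-1,K^{-3})$ on $Q'$. Also $\psi=\phi-1$ at the points of $Q'$ with $|y|\le r$. Consequently
$$E[\phi(Y')^K-1;\,|Y'|\le r]\le2K\,E\psi(Y'),\qquad \beta_i\ge\tfrac12K\,E\psi(Y).$$

Given $\chi$, the coordinates of $Y'$ are independent, symmetric and unimodal on $[-1,1]$, so each is a mixture of centered uniform variables. Thus $Y'$ has the law of $(\lambda_jY_j)_j$, where $\lambda\in[0,1]^{K-1}$ is independent of $Y$. As a function of $\lambda$, the mean $E_Y\psi((\lambda_jY_j)_j)$ is convex and is unchanged by changes of sign. It is therefore at most
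$$E_Y\psi(\|\lambda\|_\infty Y)\le\|\lambda\|_\infty E\psi(Y).$$
Moreover, $E\|\lambda\|_\infty\le2E\|Y'\|_\infty=O\big((K^{-1}\log K)^{1/2}\big)$. So the region $|Y'|\le r$ contributes $o(1)\beta_i$ to (7).

*Step 3.* Let $y\in Q'$ with $|y|>r$. Step 1 gives $h(ry/|y|)\le\phi(ry/|y|)+1\le3$, so $\phi(y)\le4|y|/r$. Also
$$\int_{Q'}(1+|y|^2)^{-K}dy\ge(cK^{-1/2})^K,$$
as one sees by integrating over the unit ball. The density of $Y'$ relative to that of $Y$ is thus at most $(CK^{1/2}/|y|^2)^K$. Since $\phi^K-1=\phi^K(1-\phi^{-K})$,
$$E[\phi(Y')^K-1;\,|Y'|>r]\le(CK^{1/2}/r^2)^K\beta_i=o(1)\beta_i .$$
This proves (7). Q.E.D.

PROOF OF THEOREM 2. Parallelepipeds give equality, by Lemma 1. Conversely, suppose that $J(TB)\ge J(Q)$ for all $T$. Choose a smooth, strictly convex body $B'$ with $B\subset B'\subset(1+e^{-2K})B$. Then $J(TB')\ge(1-e^{-K})J(Q)$ for all $T$.

By Lemma 3, a linear image of $B'$ satisfies the Assumption. By Theorem 4, $B'$ lies in a parallelepiped of volume at most $(1+e^{-cK})|B'|$. The same then holds for $B$, with a smaller $c$. By Theorem 5, $B$ is a parallelepiped. Q.E.D.

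## 4. *Summary and Comments*

For $K\ge K_0$, the dimensional effect of a body in its best linear position lies between the two entries of Table I, and only parallelepipeds attain the upper one. By Theorem 1, every other body has a linear image that searches a smaller fraction than the cube does, for any square-integrable population density and all sufficiently small $\sigma_E$.

The same conclusion holds for any spherically symmetric error law with a finite, nonzero $K$th moment. Such a law multiplies $J$ by a factor that does not depend on the body.

Theorem 2 contains Ball's bound in every dimension. Let $B\subset\mathbb R^m$ be in John's position, and take the product $B^n$, with $K=mn$. This is also in John's position, so every linear image of it with inradius 1 has volume at least $|B|^n$. Hence $J(TB^n)\ge|B|^nm_K$ for all $T$. Theorem 2 and Lemma 1 give $|B|^n\le K2^K$, and letting $n\to\infty$ gives $|B|\le2^m$. This is not a new proof of that bound, since we used (A).

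We have not computed $K_0$, and the value that the argument would give is very large. The theorem concerns symmetric regions and the limit of small errors. We do not know whether the cube is the worst body for every $K$, or whether the simplex takes its place when symmetry is dropped.
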